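# Calibrated Regression Against an Adversary at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probabilistic forecasts of a real-valued outcome chosen by an adversary. The forecasts must meet two requirements: (1) calibration error at most $\epsilon$ at every threshold, and (2) average regret at most $\delta$ relative to a given baseline model. Deshpande, Marx and Kuleshov showed that both can be met when $\delta=\epsilon$. We determine the number of rounds needed, up to subpolynomial factors, for every $\delta=\epsilon^\kappa$. The answer has three regimes and is expressed through the exponent $\gamma$ of ordinary online calibration. For $\delta=\epsilon$ it is $\epsilon^{-1/(1-\gamma)+o(1)}=O(\epsilon^{-2.56})$, the same as for calibration alone. The best previous bound was $O(\epsilon^{-3})$, even for binary outcomes. Any polynomially smaller regret requires polynomially more rounds.

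## 1 Introduction

A forecaster deployed on changing data is often accurate but miscalibrated. A grid operator, for instance, may have a good demand model whose 90% statements come true only 70% of the time. *Online recalibration* repairs the probabilities without giving up the accuracy, and without assumptions on the data [1, 2].

The main theorem of Deshpande, Marx and Kuleshov [1] shows that this is possible in regression: calibration error and regret can both be brought below any $\epsilon$. Their calibration rate $O(1/(\epsilon\sqrt T))$ reaches $\epsilon$ after about $\epsilon^{-4}$ rounds. For binary outcomes, Okoroafor, Kleinberg and Sun [3] asked which pairs of rates are achievable. Hu, Tian and Yang [4] located one point of the frontier: calibration error $\epsilon$ with regret $\epsilon^2$ takes $\Theta(\epsilon^{-3})$ rounds.

Calibration alone can be achieved faster [6, 7, 8]. The faster forecasters cancel old errors by issuing predictions that they know to be inaccurate, and regret penalizes such predictions. We determine how much cancellation a regret budget allows.

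**Contributions.** First, we give a recalibration algorithm that attains the optimal exponent of calibration alone, with regret of the same order. Second, we extend it to every smaller regret budget. Third, we prove matching lower bounds. Together these give the optimal exponent for the theorem of [1] and answer the question of [3] for the squared loss in terms of $\gamma$. The results concern rates, and we do not claim computational efficiency.

## 2 Background

**Online forecasting.** We rescale the bounded outcomes to lie in $[0,1]$. A forecast is a measurable function $G:\mathbb R\to[0,1]$, where $G(z)$ estimates the probability of $\{y\le z\}$. It is scored by the continuous ranked probability score (CRPS),
$$\ell(y,G)=\int (G(z)-\mathbb I\{y\le z\})^2\,dz .$$
Baseline forecasts are cumulative distribution functions (CDFs). As with the algorithm of [1], recalibrated forecasts need not be monotone. Section 5.2 returns to this point.

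**Online calibration.** For forecasts $p_t$ of bits $o_t$, define the balance at $p$ and the cumulative calibration error by
$$Z_t(p)=\sum_{s\le t:\,p_s=p}(o_s-p),\qquad \mathcal C_t=\sum_p|Z_t(p)| .$$

The optimal growth of $\mathcal C_T$ is governed by a problem on words over $[n]=\{1,\dots,n\}$. Position $i$ of a word $x$ is a *suffix minimum* if $x_j>x_i$ for all $j>i$. It is a *suffix maximum* if $x_j<x_i$ for all $j>i$. Given a random word and a nonempty word $g$, let $u(g)$ be the probability that $g$ is a prefix and position $|g|$ is a suffix minimum. Define $d(g)$ in the same way with suffix maxima.

Apart from textbook tools, our proofs rely only on the following results from two recent preprints.

**Fact 1** (Noarov [7], Zou [8]). *There is a constant $\gamma\in[1/2,2/3]$ with these properties.*

*(a) The minimax value of $\mathbb E\,\mathcal C_T$ is $T^{\gamma+o(1)}$, against both adaptive and oblivious adversaries* ([7]; [8, Theorem 1]).

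*(b) Every random word over $[n]$ of length at most $m$ satisfies $\sum_g\sqrt{u(g)d(g)}\le n^{2\gamma-1}m^\gamma$* ([8, Lemma 6]).

*(c) Let $U(n,m)\ge1$ be the maximum of $\sum_g\min\{u(g),d(g)\}$ over such random words. For some $\alpha\ge0$, $U(n,\lfloor n^\alpha\rfloor)=n^{(2+\alpha)\gamma-1+o(1)}$* ([8, Section 3.1, Eq. (3)]).

Noarov also proves $0.58008<\gamma<0.60791$. We use this only to evaluate and compare exponents.

## 3 Online calibrated regression

We use the protocol of [1]. In each round $t=1,\dots,T$:

1. The adversary reveals a baseline CDF $F_t$.
2. The algorithm draws a forecast $G_t$.
3. The adversary reveals $y_t\in[0,1]$, which may depend on all earlier rounds but not on the current draw.

Each threshold $z$ defines a binary problem with hint $q_t=F_t(z)$, forecast $p_t=G_t(z)$ and outcome $o_t=\mathbb I\{y_t\le z\}$. We write $\mathcal C_t(z)$ for its cumulative calibration error and
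$$\mathcal R_t(z)=\sum_{s\le t}\big[(p_s-o_s)^2-(q_s-o_s)^2\big]$$
for its cumulative regret. The two criteria of [1] are
$$C_T(z)=\frac{\mathcal C_T(z)}T,\qquad \mathrm{Reg}_T=\frac1T\sum_{t=1}^T\big[\ell(y_t,G_t)-\ell(y_t,F_t)\big]=\frac1T\int\mathcal R_T(z)\,dz .$$

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-recalibrated* at horizon $T$ if, against every adversary, $\mathbb E\,C_T(z)\le\epsilon$ for all $z$ and $\mathbb E\,\mathrm{Reg}_T\le\delta$. For $\kappa>0$, let $\epsilon_\kappa(T)$ be the infimum of the $\epsilon$ for which an $(\epsilon,\epsilon^\kappa)$-recalibrated algorithm exists.

Following Hart [9], we first work in a simpler binary game. In the *revealed-mean game*, the forecaster is told the conditional mean $\mu_t$ of $o_t$ before it chooses $p_t$. The role of regret is played by
$$\mathcal D_t=\sum_{s\le t}(p_s-\mu_s)^2 .$$

## 4 Algorithms for online regression

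A positive balance at $p$ can be cancelled by predicting $p$ when the mean is below $p$. Cancelling one unit from distance $r$ takes about $1/r$ rounds and adds about $r$ to $\mathcal D_T$. We therefore arrange the rounds in a tree of nested intervals, so that little balance is ever cancelled from far away.

### 4.1 A batching subroutine

Each node of the tree divides its interval into $K$ cells and groups its rounds into batches, which become its children. The next lemma describes the grouping. Its symbols are cell indices.

**Lemma 1** (Batching). *Let $K\ge2$ and $N\ge K^2$ be powers of two, and let $\Gamma=30(1+\log_2N)^3$. Suppose that at most $N$ symbols from $[K]$ arrive one at a time. There is a deterministic online rule that assigns each arrival to a batch and may declare batches closed.*

*When a batch $v$ is created, it gets a symbol $c(v)$, a capacity $N_v\le N$ that is a power of two, and shares $r_+(v),r_-(v)$. It receives at most $N_v$ arrivals, all equal to $c(v)$, and none after it is closed.*

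*Call $v$ cleared from the left (right) if a symbol at most $c(v)-3$ (at least $c(v)+3$) has arrived when $v$ was already closed. Then, at all times:*

1. *$r_\pm(v)\ge1/K$ and $r_+(v)r_-(v)\ge K^{2-4\gamma}(N_v/N)^{2\gamma}$.*
2. *The sum of $r_+$ over batches not cleared from the left is at most $\Gamma$. So is the sum of $r_-$ over batches not cleared from the right.*
3. *The sums of $r_+$ and of $r_-$ over all batches are each at most $\Gamma K$.*

Property 2 controls calibration. Its proof uses the reciprocal weights of [7] and the age classes of [8]. Property 3 is the new ingredient and controls regret. The children together may create about $K$ times the parent's allowance of balance, but they work at distances $K$ times smaller. We obtain it by pooling short visits to a cell and by clipping the weights. All lemmas are proved in the appendices.

### 4.2 The tree forecaster is calibrated and stays near the means

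Fix a large $T$ and an integer $1\le L\le T^{1/3}$, and let $K=2^{\lceil\sqrt{\log T\log\log T}\rceil}$.

A *node* has an interval $I$ of length $w$, a capacity $N$, and budgets $b_+,b_-$ for positive and negative balance. It is a *leaf* if $\max\{b_+,b_-\}\ge Nw$. A leaf $f$ has a fixed forecast $p_f$, equal to $\inf I-w$ if $b_+\ge Nw$ and to $\sup I+w$ otherwise. Its balance $Z_f$ is the sum of $o_t-p_f$ over the rounds *booked* to it. A leaf is *live* until the algorithm retires it.

Every other node splits $I$ into $K$ equal cells, numbered from left to right, and runs its own copy of Lemma 1. Each batch $v$ becomes a child with cell $c(v)$ as its interval, capacity $N_v$, and budgets $r_+(v)b_+$ and $r_-(v)b_-$.

> **Algorithm 1** (Tree forecaster for revealed means)
>
> Split $[0,1]$ into $L$ equal bands. Let $N$ be the power of two in $[T/L,2T/L)$. Cut the rounds whose means lie in a given band into consecutive groups of $N$. Each group is sent to a new root with that band as its interval, capacity $N$, and budgets $b_\pm=\beta:=L^{1-2\gamma}N^\gamma$.
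>
> A node that receives round $t$ acts as follows.
>
> 1. **Placement.** If the node is a leaf, book the round to it.
> 2. **Correction.** Otherwise let $c$ be the cell containing $\mu_t$. Look for a closed child $v$ and a live leaf $f$ in the subtree of $v$ such that either $Z_f>0$ and $c\le c(v)-3$, or $Z_f<0$ and $c\ge c(v)+3$. If any exist, book the round to the oldest such $f$. Retire $f$ if its balance then reaches zero or changes sign.
> 3. **Routing.** If none exists, feed $c$ to the batching rule and pass the round to the resulting child.
>
> Output the forecast of the booked leaf, clipped to $[0,1]$.

**Lemma 2** (Revealed means). *There is $\Xi_T=\exp(O(\sqrt{\log T\log\log T}))$ such that, with probability at least $1-T^{-2}$, Algorithm 1 satisfies for all $t\le T$*
$$\mathcal C_t\le\Xi_T\,T^\gamma L^{2-3\gamma},\qquad \mathcal D_t\le\Xi_T\,T^\gamma L^{1-3\gamma}.$$

### 4.3 The guarantees hold against an adversary

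The minimax theorem removes the need to know the means.

**Lemma 3** (Recalibration). *For large $T$ and each integer $1\le L\le T^{1/3}$, there is an algorithm with the following guarantee. Against every adversary and for every $z$, with probability at least $1-2T^{-2}$, for all $t\le T$,*
$$\mathcal C_t(z)\le\Xi_T\,T^\gamma L^{2-3\gamma},\qquad \mathcal R_t(z)\le3\,\Xi_T\,T^\gamma L^{1-3\gamma}.$$
*For $z\notin[0,1)$ we always have $\mathcal C_t(z)=0$ and $\mathcal R_t(z)\le0$.*

For very small regret budgets, rounding to a grid suffices.

**Lemma 4** (Small regret). *Let $M\ge2$ be an integer. If the outcomes lie in a known finite set $S\subset[0,1]$, there is an algorithm that outputs CDFs and is $(\epsilon,\delta)$-recalibrated with*
$$\epsilon=\frac1{2M}+\sqrt{\frac{M+1}{4T}}+\sqrt{\frac{\log(|S|M^2)}{2T}},\qquad\delta=\frac4{M^2}.$$
*For arbitrary outcomes, the same bounds hold with $|S|$ replaced by $2$, with forecasts that need not be monotone.*

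### 4.4 The tradeoff cannot be improved

For the first lower bound, we place a hard calibration instance in each of $L$ separated bands. Cancelling the error of one band from another then costs regret of order $1/L$ per unit.

**Lemma 5** (Separated bands). *There is an absolute constant $c>0$ such that, for all integers $L,m\ge1$ and $n\ge2$ with $L^3n^2m\le T$, every $(\epsilon,\delta)$-recalibrated algorithm satisfies*
$$\epsilon+L\delta\ge \frac{c\,L^2n\,U(n,m)}{T\log(2m)} .$$

The second lower bound adapts the grid instance of [4, 10] to an arbitrary resolution.

**Lemma 6** (Grid). *For every integer $1\le L\le T$, every $(\epsilon,\delta)$-recalibrated algorithm satisfies*
$$\epsilon+\sqrt\delta\ge\sqrt{L/T}\,\big(1/17-3L\sqrt\delta\big).$$

These lemmas combine into our main result.

**Theorem 1.** *For every fixed $\kappa>0$ we have $\epsilon_\kappa(T)=T^{-1/\tau(\kappa)+o(1)}$, where*
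$$\tau(\kappa)=\begin{cases}\dfrac1{1-\gamma}, & 0<\kappa\le1,\\[2mm] \dfrac{1+(\kappa-1)(2-3\gamma)}{1-\gamma}, & 1\le\kappa\le2,\\[2mm] 2+\kappa/2, & \kappa\ge2.\end{cases}$$
*Thus $\epsilon^{-\tau(\kappa)+o(1)}$ rounds are necessary and sufficient for $(\epsilon,\epsilon^\kappa)$-recalibration. For $\kappa\ge2$ the rate is exact up to constant factors. The same statements hold for binary outcomes under the squared loss.*

*Proof.* Put $e=T^{-1/\tau(\kappa)}$.

*Case $1\le\kappa<2$.* Let $L=\lfloor e^{1-\kappa}\rfloor$. The definition of $\tau$ gives
$$T^{\gamma-1}L^{2-3\gamma}=\Theta(e),\qquad (\kappa-1)/\tau(\kappa)<1/3 .$$
Since $\mathcal C_T(z)$ and $\mathcal R_T(z)$ never exceed $T$, Lemma 3 gives $\mathbb E\,C_T(z)=O(\Xi_Te)$ and $\mathbb E\,\mathrm{Reg}_T\le O(\Xi_Te^\kappa)$. Hence $\epsilon_\kappa(T)\le T^{o(1)}e$.

For the converse, take $n=\lfloor(T/L^3)^{1/(2+\alpha)}\rfloor$, which tends to infinity, and $m=\lfloor n^\alpha\rfloor$. Fact 1(c) gives $nU(n,m)=(T/L^3)^{\gamma+o(1)}$. Lemma 5 then gives $\epsilon+e^{1-\kappa}\epsilon^\kappa\ge T^{-o(1)}e$, so $\epsilon\ge T^{-o(1)}e$.

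*Case $\kappa<1$.* The upper bound follows from the case $\kappa=1$. The lower bound is Fact 1(a), applied with $y_t\in\{0,1\}$ and a constant baseline.

*Case $\kappa\ge2$.* Apply Lemma 4 with $M=\lceil2\epsilon^{-\kappa/2}\rceil$. It gives $(\epsilon,\epsilon^\kappa)$-recalibration once $T$ exceeds a constant times $\epsilon^{-2-\kappa/2}$.

Conversely, suppose that $\epsilon=c'e$ is achievable with $c'\le1$. Let $L=\lceil e^{-\kappa/2}\rceil=\lceil Te^2\rceil$. Then $\sqrt{L/T}\ge e$, $\sqrt\delta\le\epsilon$ and $L\sqrt\delta\le2c'$. Lemma 6 gives $2c'\ge1/17-6c'$, so $c'\ge1/136$.

Finally, the algorithms are built from binary ones and the hard instances are binary, which gives the last statement. ∎

**General proper losses.** The upper bounds in Theorem 1 also hold if the CRPS is replaced by $\int_0^1s(G(z),\mathbb I\{y\le z\})\,dz$, for any fixed Lipschitz proper binary loss $s$. See Appendix A.5.

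## 5 Applications

### 5.1 Almost-sure guarantees without a horizon

The theorem of [1] fixes $\epsilon$ in advance and gives an asymptotic almost-sure guarantee. We obtain that guarantee for all $\epsilon$ at once, with a rate.

**Corollary 1.** *There is an algorithm, depending on neither $T$ nor $\epsilon$, such that against every adversary $\mathrm{Reg}_T\le T^{\gamma-1+o(1)}$ almost surely, and for every $z$, $C_T(z)\le T^{\gamma-1+o(1)}$ almost surely.*

*Proof.* Run Lemma 3 with $L=1$ on epochs of length $2^k$. Both cumulative errors are subadditive over epochs, and the bounds of the lemma sum to $T^{\gamma+o(1)}$. For fixed $z$, the Borel–Cantelli lemma shows that only finitely many epochs fail.

Let $\omega_k$ be the Lebesgue measure of the set of thresholds that fail in epoch $k$. These thresholds add at most $\sum_k2^k\omega_k$ to the cumulative CRPS regret. Since $\mathbb E\,\omega_k\le2\cdot4^{-k}$ for large $k$, this sum is almost surely finite. ∎

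### 5.2 Monotone forecasts

Some uses, such as sampling, require $G_t$ to be a CDF. For $\kappa\ge2$, Lemma 4 provides CDFs at the horizon of Theorem 1 whenever the outcomes lie in a known set of at most $\exp(\epsilon^{-\kappa/2})$ values. Our lower bounds also apply to monotone forecasts. We do not know whether monotone forecasts can attain $\tau(\kappa)$ for $\kappa<2$.

## 6 Discussion

**Adversarial recalibration methods.** Table 1 compares Theorem 1 with the closest results.

| Work | Outcomes | Guarantee | Rounds |
|---|---|---|---|
| Deshpande et al. [1] | real | $(\epsilon,\epsilon)$ | $O(\epsilon^{-4})$ for the calibration bound |
| Okoroafor et al. [3] | binary | $(\epsilon,\epsilon^2)$ | $O(\epsilon^{-4})$ |
| Hu et al. [4] | binary | $(\epsilon,\epsilon^2)$ | $\Theta(\epsilon^{-3})$ |
| Noarov [7], Zou [8] | binary | calibration only | $\epsilon^{-1/(1-\gamma)+o(1)}$, tight |
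| Theorem 1 | real or binary | $(\epsilon,\epsilon)$ | $\epsilon^{-1/(1-\gamma)+o(1)}$, tight |
| Theorem 1 | real or binary | $(\epsilon,\epsilon^\kappa)$, all $\kappa>0$ | $\epsilon^{-\tau(\kappa)+o(1)}$, tight |

*Table 1: Rounds needed for recalibration. By [7], $2.38<1/(1-\gamma)<2.56$.*

**The three regimes.** For $\delta\ge\epsilon$, the regret constraint does not affect the exponent. For $\epsilon^2<\delta<\epsilon$, the forecaster can afford to cancel errors only over distances of about $\delta/\epsilon$. For $\delta\le\epsilon^2$, cancellation no longer helps. Our main contribution is the range $\kappa<2$. The binary case $\kappa=2$ is the theorem of [4], and the range $\kappa>2$ is a simpler extension of it.

**Computation.** Lemmas 3 and 4 obtain their algorithms by solving finite games of exponential size. An efficient recalibrator with the rates of Theorem 1 for $\kappa<2$ remains open.

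## 7 Previous work & conclusion

Foster and Vohra [11] showed that calibration is possible against an adversary. Qiao and Valiant [5] introduced sign preservation to study the cancellation of errors. Dagan et al. [6] used cancellation to beat the $T^{2/3}$ rate, and turned sign-preserving random words into oblivious lower bounds. Lemma 5 uses that kind of block instance within each band.

Noarov [7] and Zou [8] characterized the optimal exponent of calibration. Multiplying reciprocal weights down a tree of batches is an idea of [7]. Giving corrections priority over placements follows [6, 8]. Our additions are the pooling, the clipping and the restriction of corrections to closed batches, which together bound regret, and the matching lower bound across bands.

Kuleshov and Ermon [2] introduced online recalibration. It was accelerated in [3, 4] and extended beyond binary outcomes in [1, 12]. Calibeating [13, 14] is a related goal with a different benchmark.

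**Conclusion.** The single constant $\gamma$ determines the whole polynomial tradeoff between calibration and regret. In the setting of [1], where both must be at most $\epsilon$, recalibration has the same exponent as calibration.

## Appendix A. Correctness of the recalibration algorithms

### A.1 Proof of Lemma 1

**Weights.** For every $m$ there is a positive function $\lambda_m$ on nonempty words such that each word $x$ over $[K]$ of length at most $m$ satisfies
$$\sum_{i\text{ suffix minimum}}\lambda_m(x_{\le i})+\sum_{i\text{ suffix maximum}}\frac1{\lambda_m(x_{\le i})}\le3K^{2\gamma-1}m^\gamma. \tag{1}$$
Indeed, for a random word the left side has expectation $\sum_g[u(g)\lambda_m(g)+d(g)/\lambda_m(g)]$. Its infimum over $\lambda_m$ is $2\sum_g\sqrt{u(g)d(g)}$. The expectation is convex in $\lambda_m$ and linear in the law of the word, which ranges over a compact simplex. Sion's minimax theorem and Fact 1(b) give (1).

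**Classes and runs** (after [8, Section 4.1.1]). Split the arrivals into three subsequences by the residue of the symbol modulo 3. Distinct symbols in one subsequence differ by at least 3. Within a subsequence $c_1,c_2,\dots$, define the ages
$$A_i=i-\max\{j<i:c_j<c_i\},\qquad A_i'=i-\max\{j<i:c_j>c_i\},$$
with $\max\emptyset=0$. The *class* of an arrival consists of its residue, $\lfloor\log_2A_i\rfloor$ and $\lfloor\log_2A_i'\rfloor$. With $\nu=1+\log_2N$, there are at most $3\nu^2$ classes. A *run* is a maximal stretch of equal symbols among the arrivals of one class.

*Separation.* Between two runs with the same class and symbol $c$, a symbol at most $c-3$ and a symbol at least $c+3$ both arrive.

To see this, let $i<j$ belong to the two runs. Some $k$ with $i<k<j$ has the same class and $c_k\ne c$. Suppose that the subsequence has no symbol below $c$ between $i$ and $j$. Then $c_k>c$, so $A_k\le k-i$. Also $A_j=A_i+(j-i)>A_i+A_k$. This is impossible, because all three ages lie in one interval $[2^s,2^{s+1})$. The other direction is symmetric.

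**The rule.** Let $N_0=N/K^2$.

*Pooled batches.* The first $N_0$ arrivals of each run go to a pool shared by all runs with the same class and symbol. The pool fills one batch at a time and closes it as soon as it is full. These batches have capacity $N_0$ and shares $r_\pm=1/K$.

*Run batches.* For $j\ge0$, the arrivals of a run with ranks in $(2^jN_0,2^{j+1}N_0]$ form a batch of capacity $2^jN_0$. These batches are closed when the next run of the class begins.

Number the runs of each class and symbol consecutively. The *type* of a run batch consists of its class, the index $j$, and the parity of its run's number. There are at most $6\nu^3$ types.

The symbols of the batches of one type, in order of creation, form a word. Its length is at most $m=N/(2^jN_0)$, since each letter needs its own run of length greater than $2^jN_0$. When $v$ is created, let $\lambda$ be the value of $\lambda_m$ on this word, including the letter of $v$. Put
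$$\rho=K^{1-2\gamma}m^{-\gamma},\qquad \phi(x)=\max\{1/K,\min\{x,K\rho^2\}\},\qquad r_+(v)=\phi(\rho\lambda),\qquad r_-(v)=\phi(\rho/\lambda).$$

**Property 1.** All shares are at least $1/K$. For a pooled batch, the required product is $K^{2-8\gamma}\le K^{-2}$. For a run batch it is $\rho^2$. If $\rho\le1/K$, the bound is immediate. Otherwise $\phi$ is the projection onto $[1/K,K\rho^2]$. This projection commutes with $x\mapsto\rho^2/x$, so $r_+r_-=\rho^2$.

**Property 2.** We treat $r_+$, as $r_-$ is symmetric. Suppose that a run batch $v$ is followed by a batch $v'$ of the same type with $c(v')\le c(v)$. Then $v$ is cleared from the left:

- If $c(v')<c(v)$, the arrival that creates $v'$ is not the first of its run. So $v$ is already closed when it arrives.
- If $c(v')=c(v)$, parity gives a third run with this class and symbol between their runs. The batch $v$ is closed before that run begins. Separation supplies a symbol at most $c(v)-3$ after it.

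So the uncleared batches of one type are suffix minima of its word, and there are at most $K$ of them. Since $r_+\le1/K+\rho\lambda$, inequality (1) bounds their total share by $1+3=4$.

By separation, a pooled batch closed during one run is cleared before the next run with the same class and symbol. Each run closes at most one pooled batch. So each pool has at most two uncleared batches, one closed and one open. There are at most $3\nu^2K$ pools. The total uncleared share is therefore at most $24\nu^3+6\nu^2\le\Gamma$.

**Property 3.** There are at most $K^2+3\nu^2K$ pooled batches. The capacities of the run batches of one run sum to at most twice its length. So all run batches together have capacity at most $2N$, and there are at most $2K^2$ of them. Because $\gamma\ge1/2$, each has
$$r_\pm(v)\le 1/K+K\rho^2\le 1/K+KN_v/N .$$
The total share is at most $5K+3\nu^2\le\Gamma K$. ∎

### A.2 Proof of Lemma 2

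Take $T$ large enough that $K^2\le T^{2/3}$. Let $\Gamma$ be the constant of Lemma 1 for the root capacity, which is the largest capacity in the tree. Put
$$h=\left\lceil\frac{\log(2T)}{2\log K}\right\rceil,\qquad\Lambda=14K^2\log(2T).$$

**Step 1: the shape of the tree.** We claim that every node satisfies
$$(wb_+)(wb_-)\ge(Nw^2)^{2\gamma},\qquad wb_\pm\ge K^{-2}. \tag{2}$$
At a root, $wb_\pm=(Nw^2)^\gamma\ge1$.

Suppose that (2) holds at an internal node, and write $X=Nw^2$. Since the node is not a leaf, $wb_\pm<X$. Thus $X^{2\gamma}<X^2$, which gives $X>1$ and $wb_\pm>X^{2\gamma-1}\ge1$. Lemma 1 applies, because a root has $N\ge T^{2/3}\ge K^2$ and any other internal node has $N>w^{-2}\ge K^2$. Property 1 now gives (2) for each child.

Roots have $X\le2T$, and $X$ falls by a factor of at least $K^2$ per level. So the depth is at most $h$.

Define the *mass* of a node by $a=w(b_++b_-)$. There are at most $2L$ roots, so their total mass is at most $4\beta$. By Property 3, the children of a node have at most $\Gamma$ times its mass. Hence
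$$\sum_{v\text{ at depth }i}a(v)\le4\Gamma^i\beta,\qquad\sum_{f\text{ leaf}}a(f)\le4\Gamma^h\beta. \tag{3}$$
By (2), there are at most $2K^2\Gamma^h\beta$ leaves.

**Step 2: live leaves.** A leaf is corrected only after it or an ancestor has been closed. So all its placements precede all its corrections. During the corrections, its balance keeps its sign until it is retired.

For every node $v$ at depth $i$, at all times,
$$\sum_{f\text{ live in the subtree of }v,\ Z_f>0}b_+(f)\le\Gamma^{h-i}\,b_+(v). \tag{4}$$
This is clear if $v$ is a leaf. Otherwise, consider a child of $v$ that is cleared from the left. The clearing round was routed, so the correction step found no live positive leaf in that child's subtree. None can appear later, because the child is closed. Only uncleared children therefore contribute, and (4) follows from Property 2 by induction. The symmetric bound holds for negative balances and $b_-$.

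**Step 3: noise.** Every round booked to $f$ has $|\mu_t-p_f|\ge w_f$. For a placement, the distance lies in $[w_f,2w_f]$. For a correction through a closed child $v$, the forecast $p_f$ is within $w_v$ of the interval of $v$, while $\mu_t$ is at least $2w_v$ from it. The distance then lies in $[w_v,2Kw_v]$, and $\mu_t-p_f$ has the sign opposite to $Z_f$.

Index the leaves by order of creation. There are at most $T$ of them. Fix an index, a starting time and a sign. By Hoeffding's lemma,
$$\exp\sum\big[\pm4w_f(o_t-\mu_t)-2w_f^2\big]$$
is a supermartingale, where the sum is over rounds booked to $f$ from the starting time on. Apply Ville's inequality and a union bound over the $2T^2$ choices. With probability at least $1-T^{-2}$, every leaf and every time interval satisfy
$$\Big|\sum(o_t-\mu_t)\Big|\le\frac12\sum|\mu_t-p_f|+e_f,\qquad e_f=\frac{\log(2T)}{w_f}, \tag{5}$$
where the sums are over rounds of the interval booked to $f$. We assume (5) from now on. By (2), $1\le e_f\le K^2\log(2T)\,b_\pm(f)$.

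If $b_+(f)\ge N_fw_f$, the placements have positive drift totalling at most $2b_+(f)$. Then (5) gives $-e_f\le Z_f\le3b_+(f)+e_f$ during the placements. The other kind of leaf is symmetric. In both cases,
$$-3b_-(f)-e_f\le Z_f\le3b_+(f)+e_f .$$

Suppose that corrections start from a positive balance, and let $\Delta$ be the sum of $|\mu_t-p_f|$ over the corrections so far. A round changes $Z_f$ by at most 2, so (5) gives
$$-2\le Z_f\le3b_+(f)+2e_f-\Delta/2 .$$
It follows that a leaf with positive balance has
$$Z_f\le\Lambda b_+(f),\qquad\sum_{\text{corrections of }f}|\mu_t-p_f|\le\Lambda b_+(f), \tag{6}$$
where the second bound covers all corrections that start from a positive balance, including the one that retires $f$. The symmetric bounds hold for negative balances.

**Step 4: calibration.** Clipping $p_f$ to $[0,1]$ increases neither $|Z_f|$ nor $|p_f-\mu_t|$. By the triangle inequality, $\mathcal C_t\le\sum_f|Z_f|$. Retired leaves contribute at most 2 each. For live leaves, apply (6) and then (4) at the roots. This gives
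$$\mathcal C_t\le4K^2\Gamma^h\beta+4\Lambda\Gamma^hL\beta\le8\Lambda\Gamma^hL\beta .$$

**Step 5: distance to the means.** Placements at $f$ contribute at most $4N_fw_f^2\le4a(f)$ to $\mathcal D_T$.

Now consider the corrections made through a closed child $v$ at depth $i$. They involve only leaves that were live when $v$ closed, with the signs they had then. By (4) and (6), their distances $|p_f-\mu_t|$ sum to at most $\Lambda\Gamma^{h-i}(b_+(v)+b_-(v))$. Each distance is at most $2Kw_v$, so they contribute at most $2K\Lambda\Gamma^{h-i}a(v)$.

Summing with (3) gives
$$\mathcal D_T\le16\Gamma^h\beta+8hK\Lambda\Gamma^h\beta\le9hK\Lambda\Gamma^h\beta .$$
Finally, $\beta\le2T^\gamma L^{1-3\gamma}$. The lemma holds with $\Xi_T=18hK\Lambda\Gamma^h$, and $\log\Xi_T=O(\log K+h\log\log T)=O(\sqrt{\log T\log\log T})$. ∎

### A.3 Proof of Lemma 3

**The binary game.** Round each hint to the nearest multiple of $1/T$. This changes $\mathcal R_t$ by at most 1. Restrict forecasts to multiples of $1/(LK^h)$, which include all outputs of Algorithm 1. The game is now finite.

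Fix a mixed strategy of the adversary. Let $\mu_t$ be the conditional mean of $o_t$ given the history and $q_t$. Running Algorithm 1 on these means is a pure strategy of the forecaster, and Lemma 2 applies to it. The increment of $\mathcal R_t$ equals
$$(p_t-\mu_t)^2-(q_t-\mu_t)^2+2(q_t-p_t)(o_t-\mu_t).$$
By Hoeffding's lemma, the exponential of the last term has conditional mean at most
$$\exp\big((q_t-p_t)^2/2\big)\le\exp\big((p_t-\mu_t)^2+(q_t-\mu_t)^2\big).$$
So $\exp(\mathcal R_t-2\mathcal D_t)$ is a supermartingale. With probability at least $1-T^{-2}$, we have $\mathcal R_t\le2\mathcal D_t+2\log T$ for all $t$.

Let the payoff be the indicator that, for some $t\le T$, either $\mathcal C_t>\Xi_TT^\gamma L^{2-3\gamma}$ or $\mathcal R_t>2\Xi_TT^\gamma L^{1-3\gamma}+2\log T$. Every mixed adversary admits a response with expected payoff at most $2T^{-2}$. By the minimax theorem, one mixed forecaster achieves this against all adversaries. Since $T^\gamma L^{1-3\gamma}\ge T^{1/3}\ge2\log T+1$ for large $T$, the stated bounds follow for the unrounded hints.

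By Kuhn's theorem, this forecaster can be implemented using only the binary history, the current hint, and a fresh uniform variable $\xi_t$ in each round.

**From bits to thresholds.** Run this forecaster at every $z\in[0,1)$, with the same $\xi_t$ for all $z$, and let $G_t(z)$ be its output. Set $G_t(z)=0$ for $z<0$ and $G_t(z)=1$ for $z\ge1$. The rounded hints and the outcomes are step functions of $z$, so $G_t$ is a step function.

For fixed $z$, the variable $\xi_t$ is independent of the past, $q_t$ and $o_t$. The rest of the interaction is therefore a randomized adversary in the binary game at $z$, and the binary guarantee applies. Outside $[0,1)$ the forecasts are exact. ∎

### A.4 Proof of Lemma 4

Replace $F_t$ by its average on each gap between consecutive points of $S$, and by 0 or 1 outside their range. This does not increase its loss. Then round its values to multiples of $M^{-2}$, which changes its loss by at most $M^{-2}$. Let the forecaster use CDFs supported on $S$ whose values are multiples of $1/M$. The game is now finite.

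Let the adversary choose a strategy and, secretly, one of the payoffs $\mathrm{Reg}_T-3/M^2$ or $C_T(z)-\epsilon$ with $z\in S$. Any other threshold has zero calibration error or the same error as a point of $S$. By the minimax theorem, it suffices to answer each mixed adversary with expected payoff at most zero.

Let $P_*$ and $P_z$ be the adversary's strategies conditional on these choices of payoff, defined arbitrarily for choices of probability zero. Using a lopsided prior in the spirit of [15], form the mixture
$$\bar P=(1-M^{-2})P_*+\frac1{|S|M^2}\sum_{z\in S}P_z .$$
Let $G_t$ be the conditional CDF of $y_t$ under $\bar P$, rounded to the nearest multiples of $1/M$.

Consider a component with mixture weight $\pi$. Let $V_t$ be the total variation distance between the conditional laws of $y_t$ under this component and under $\bar P$. The likelihood ratio of the transcripts is at most $1/\pi$. The chain rule and Pinsker's inequality give
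$$\mathbb E\sum_tV_t^2\le\tfrac12\log(1/\pi)$$
under the component. Also, $G_t$ is uniformly within $V_t+1/(2M)$ of the component's conditional CDF.

Under $P_*$, the conditional expected regret of a round is at most the squared $L^2$ distance from $G_t$ to that CDF. Therefore
$$\mathbb E\,\mathrm{Reg}_T\le\frac1T\log\frac1{1-M^{-2}}+\frac1{2M^2}\le\frac3{M^2}.$$

Under $P_z$, let $\mu_t$ be the conditional mean of $o_t$, and write $o_t-p_t=(o_t-\mu_t)+(\mu_t-p_t)$. There are $M+1$ forecast values, so by Cauchy–Schwarz the martingale terms contribute at most $\frac12\sqrt{(M+1)T}$ to $\mathbb E\,\mathcal C_T(z)$. The other terms contribute at most $T/(2M)+\sqrt{T\log(|S|M^2)/2}$. This proves the first claim.

For $S=\{0,1\}$ the CRPS is the squared loss, so we have a binary recalibrator. Running it at every threshold, as in Appendix A.3, proves the second claim. ∎

### A.5 Lipschitz proper losses

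Scale $s$ to be 1-Lipschitz, and let $\psi(p)=s(p,0)-s(p,1)$. This function is 2-Lipschitz. By properness, $-\psi$ is the derivative of the concave Bayes risk, so $\psi$ is nondecreasing. When the mean is $\mu$, the excess expected loss of $p$ is $W(p)=\int_\mu^p(\psi(p)-\psi(x))\,dx$. Hence
$$\tfrac14(\psi(p)-\psi(\mu))^2\le W(p)\le(p-\mu)^2 .$$

The regret increment is $W(p)-W(q)-(o-\mu)(\psi(p)-\psi(q))$, and $(\psi(p)-\psi(q))^2/8\le W(p)+W(q)$. So $\exp(\mathcal R_t-2\mathcal D_t)$ is again a supermartingale, and Appendix A.3 is unchanged. The binary case of Appendix A.4 uses only Lipschitz continuity and $0\le W(p)\le(p-\mu)^2$.

## Appendix B. Proofs of the lower bounds

In both proofs, the adversary draws a sequence of means in advance. It then draws independent bits $o_t\sim\mathrm{Bernoulli}(\mu_t)$, sets $y_t=1-o_t$, and reveals the true CDF of $y_t$ as $F_t$.

At each $z\in[0,1)$ the hint equals $\mu_t$, so $\mathbb E\,\mathcal R_T=\mathbb E\,\mathcal D_T$. At other thresholds the baseline has zero loss. An $(\epsilon,\delta)$-recalibrated algorithm therefore has a threshold at which
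$$\mathbb E\,\mathcal C_T\le\epsilon T,\qquad\mathbb E\,\mathcal D_T\le\delta T. \tag{7}$$
We work at this threshold.

We also need a standard estimate. Let $W$ be a centered sum of $B\ge1$ independent Bernoulli variables with a common mean in $[1/4,3/4]$. Then
$$\mathbb E|s+W|\ge\sqrt B/12\quad\text{for all }s\in\mathbb R. \tag{8}$$
Indeed, $\mathbb EW^2\ge3B/16$ and $\mathbb EW^4\le3B^2/16$, so Hölder's inequality gives $\mathbb E|W|\ge3\sqrt B/16$. Also $\mathbb E|W|\le\mathbb E|s+W|+|s|\le2\,\mathbb E|s+W|$.

Throughout, $J_1,\dots,J_L$ is the partition of $[1/4,3/4)$ into equal half-open intervals.

### B.1 Proof of Lemma 5

**Active positions.** Take a random word that attains $U=U(n,m)$. For a prefix $g$ of positive probability, let
$$\theta(g)=\frac{\min\{u(g),d(g)\}}{\Pr(g\text{ is a prefix})}.$$
Let $H(\theta)\le m$ be the expected number of positions $i$ with $\theta(x_{\le i})\ge\theta$. Splitting the integral at $1/(2m)$ gives
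$$U=\int_0^1H(\theta)\,d\theta\le\frac12+\log(2m)\max_\theta\theta H(\theta).$$
Since $U\ge1$, we can fix $\theta\in(0,1]$ with $\theta H(\theta)\ge U/(2\log(2m))$. Call position $i$ *active* if $\theta(x_{\le i})\ge\theta$.

**The instance.** Let $w=1/(6L)$, $\eta=w/n$ and $B=\lfloor Ln/2\rfloor^2$. Then $Ln/3\le\sqrt B\le1/(12\eta)$. Divide each $J_j$ into pieces numbered $0,\dots,n+1$: its left third, then $n$ cells of length $\eta$, then its right third.

There are $L$ phases. In phase $j$, independently draw a word $x$ that is empty with probability $1/2$ and otherwise has the law above. For each active position $i$ in turn, play a *block* of $B$ rounds whose mean is the center of cell $x_i$ of $J_j$. The phases use at most $LmB\le T$ rounds. All remaining rounds have mean 0.

**Notation for one phase.** Fix a phase and write $J$ for its interval. Let $Q_0$ and $Q$ be the expectations of $\sum_{p\in J}|Z_t(p)|$ at its start and at its end. The word is empty with probability at least $1/2$, independently of the past, so $Q_0\le2Q$.

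Let $\Phi^+(k)$ and $\Phi^-(k)$ be the sums of the positive and negative parts of the balances in piece $k$. Condition on the word $x$. For an active position $i$, define:

- $\Delta_i^\pm(k)$, the expected change of $\Phi^\pm(k)$ during block $i$;
- $M_i^\pm$, the expected value of $\Phi^\pm(x_i)$ at the end of block $i$;
- $D_i$, the expected sum of $|p_t-\mu_t|$ over rounds of block $i$ with $p_t$ in $J$ but outside cell $x_i$;
- $R_i$, the expected sum of $(p_t-\mu_t)^2$ over block $i$.

These quantities depend only on the prefix $x_{\le i}$. By Jensen's inequality, $\Delta_i^+(k)\ge0$ for $k<x_i$, and $\Delta_i^-(k)\ge0$ for $k>x_i$. Put
$$A_i^+=M_i^++\sum_{k<x_i}\Delta_i^+(k),\qquad A_i^-=M_i^-+\sum_{k>x_i}\Delta_i^-(k),\qquad A_i=A_i^++A_i^- .$$
Sums over $i$ below range over active positions.

**Step 1: a fraction of the created balance survives.** Given $x$, we claim that the expected value of $\sum_k\Phi^+(k)$ at the end of the phase is at least the sum of $A_i^+$ over active suffix minima.

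Fix a piece $k$. The terms involving $k$ come from active suffix minima with $x_i\ge k$. If there are any, let $i_0$ be the first. Its term is at most the expected value of $\Phi^+(k)$ after block $i_0$. Every later block has $x_i>k$ and adds $\Delta_i^+(k)\ge0$, which covers the remaining terms. Summing over $k$ proves the claim.

The symmetric claim holds for $\Phi^-$ and suffix maxima. Given its prefix, an active position is a suffix minimum with probability at least $\theta$, and likewise a suffix maximum. Therefore
$$Q\ge\theta\,\mathbb E\sum_iA_i. \tag{9}$$

**Step 2: leaving the cell creates balance.** The conditional drift of $\Phi^+(k)-\Phi^-(k)$ is $\mu_t-p_t$ when $p_t$ lies in piece $k$, and zero otherwise. So
$$D_i=\sum_{k<x_i}\big(\Delta_i^+(k)-\Delta_i^-(k)\big)+\sum_{k>x_i}\big(\Delta_i^-(k)-\Delta_i^+(k)\big).$$
The sum $\sum_k\Phi^-(k)$ is nonnegative at the end of the phase, and $\sum_{k\ge x_i}\Delta_i^-(k)\le A_i^-$. Hence $-\sum_i\sum_{k<x_i}\Delta_i^-(k)$ is at most $\sum_iA_i^-$ plus the expected initial value of $\sum_k\Phi^-(k)$. The symmetric bound holds for $\Phi^+$. Together they give
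$$\sum_iD_i\le Q_0+2\sum_iA_i. \tag{10}$$

**Step 3: every block has a cost.** Let $N_i$ be the expected number of rounds of block $i$ with $p_t$ outside cell $x_i$. Such a forecast is at least $\eta/2$ from the mean, and at least $w$ from it if $p_t\notin J$. Thus $N_i\le2D_i/\eta+R_i/w^2$, and so $\eta N_i\le2D_i+6LR_i$.

Let $s$ be the sum of the balances in the cell before the block. After the block, this sum equals
$$s+\sum_t(o_t-\mu_t)-\sum_{t:\,p_t\notin\text{cell}}(o_t-\mu_t)+\sum_{t:\,p_t\in\text{cell}}(\mu_t-p_t),$$
where $t$ ranges over the block. The second sum is a martingale with second moment at most $N_i/4$. The third has absolute value at most $B\eta/2\le\sqrt B/24$. By (8),
$$A_i\ge M_i^++M_i^-\ge\frac{\sqrt B}{24}-\frac{\sqrt{N_i}}2 .$$
So either $A_i\ge\sqrt B/48$ or $N_i\ge B/576$. In both cases, for an absolute constant $c_1>0$,
$$A_i+D_i+LR_i\ge c_1Ln. \tag{11}$$

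The phase has $H(\theta)/2$ blocks in expectation. Sum (11) over them, take expectations, and multiply by $\theta\le1$. Using (9), (10) and $Q_0\le2Q$, we get
$$5Q+L\,\mathbb E\sum_iR_i\ge\frac{c_1LnU}{4\log(2m)}. \tag{12}$$

**Step 4: later repairs cost regret.** After the phase, every mean is at least $w$ from $J$. By Jensen's inequality, a later round with $p_t\in J$ lowers $\sum_{p\in J}|Z_t(p)|$ in conditional expectation by at most
$$|p_t-\mu_t|\le6L(p_t-\mu_t)^2 .$$
The intervals $J_j$ are disjoint. So the values of $Q$ for the $L$ phases sum to at most $\mathbb E\,\mathcal C_T+6L\,\mathbb E\,\mathcal D_T$. Summing (12) over the phases gives
$$5\,\mathbb E\,\mathcal C_T+31L\,\mathbb E\,\mathcal D_T\ge\frac{c_1L^2nU}{4\log(2m)} .$$
The lemma follows from (7). ∎

### B.2 Proof of Lemma 6

For $j=1,\dots,L$, play a block of $B=\lfloor T/L\rfloor\ge T/(2L)$ rounds whose mean is the center of $J_j$. The remaining rounds have mean 0. The final balances in $J_j$ sum to
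$$\sum_{t\in\text{block }j}(o_t-\mu_t)+V_j+\sum_{t:\,p_t\in J_j}(\mu_t-p_t),$$
where
$$V_j=\sum_t\big(\mathbb I\{p_t\in J_j\}-\mathbb I\{t\in\text{block }j\}\big)(o_t-\mu_t).$$

A round contributes to at most two of the martingales $V_j$, and only if $|p_t-\mu_t|\ge1/(4L)$. Hence $\sum_j\mathbb EV_j^2\le8L^2\,\mathbb E\,\mathcal D_T$. By (8) and Cauchy–Schwarz,
$$\mathbb E\,\mathcal C_T\ge\frac{L\sqrt B}{12}-\sqrt{8L^3\,\mathbb E\,\mathcal D_T}-\sqrt{T\,\mathbb E\,\mathcal D_T}.$$
Substituting (7) and dividing by $T$ proves the lemma. ∎
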